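# Rank Aggregation beyond the Mallows Model: A Low-Degree Barrier to the Minimax Rate under Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity guarantees for federated rank aggregation assume that the clients' rankings follow a Mallows distribution. The standard nonparametric replacement for this assumption is *strong stochastic transitivity* (SST). Under SST, one comparison for each pair of $N$ items suffices to estimate all pairwise preference probabilities with total squared error $N(\log N)^{O(1)}$, by exhaustive search. The best known polynomial-time algorithms have error about $N^{7/6}$. Whether a polynomial gap is unavoidable has been open since the work of Shah, Balakrishnan, Guntuboyina and Wainwright.

We prove that a polynomial gap is unavoidable in the low-degree polynomial model of computation. For an absolute constant $c>0$, we construct a random SST population on which every estimator of degree at most $N^c$ has error at least $N^{1+c}$, even with $N^c$ comparisons per pair. With one comparison per pair, any algorithm whose estimation or ranking error is at most $N^{1+c}$ solves a testing problem on which all such polynomials have vanishing advantage.

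The construction plants a few exceptional items that a weighted Borda score would identify. It hides the correct weights with a small monotone perturbation that cancels all small tree statistics.

## Introduction

Preference data are often spread over many clients, each of which can disclose very little. Sima, Rana and Milenkovic [1] formalized the resulting problem of *federated rank aggregation*. They gave conditions under which two fast methods, Borda scoring and Lehmer coding, recover the centroid of a Mallows distribution [2] from few samples. They also ran both methods on food, joke, gene expression and election data, where their guarantees do not apply. This raises a basic question: **without a parametric model, can efficient aggregation still be statistically optimal?**

The established setting for this question is strong stochastic transitivity [3, 4]. It requires only that a higher item in the consensus ranking be at least as likely as a lower one to beat any given opponent. Mallows populations satisfy this condition, and it guarantees that expected Borda scores follow the consensus order. We consider the smallest possible client message, a single comparison.

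With one comparison per pair, the minimax squared error is $N$ up to logarithmic factors [3]. Efficient algorithms have progressed from $N^{3/2}$ [3, 5, 6] to $N^{5/4}$ [7] and then to $N^{7/6}$ [8, 9], up to subpolynomial factors. For several closely related problems the apparent gap has disappeared [8, 9, 10]. To our knowledge, no computational lower bound above the minimax rate was known for SST estimation, either by reduction or for low-degree polynomials. Our contributions are the following.

**1.** We show that polynomial estimators of degree $N^c$ have error at least $N^{1+c}$ (Theorem 1). This holds even if they receive $N^c$ times as many reports as exhaustive search needs to reach error $N(\log N)^{O(1)}$.

**2.** We construct two priors on SST populations that polynomials of degree $N^c$ cannot distinguish (Theorem 2). Any algorithm that comes close to the minimax rate, for either the preference matrix or the ranking, does distinguish them (Theorem 3).

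**3.** Our hard instances are distributions over complete rankings, so the bounds apply when every client has consistent preferences. The main tool is an exact moment-matching method that preserves monotonicity.

The theorems are unconditional. Their interpretation as hardness for *all* polynomial-time algorithms rests on the low-degree heuristic, and we do not give a reduction from a standard problem such as planted clique. Our constant $c$ is very small, and the optimal exponent remains open.

The next two sections review earlier work and fix notation. The Main Results section presents the construction and the theorems. The proofs are in the Supplement.

## Related Works

**Rank aggregation and the Mallows model.** Kemeny aggregation is NP-hard already for three voters [11], but has a polynomial-time approximation scheme [12]. Mixtures of a fixed number of Mallows distributions can be learned efficiently [13, 14]. None of these results determines the error achievable efficiently over the SST class.

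**Estimation under SST.** Chatterjee [4] introduced the estimation problem. Shah et al. [3] determined its minimax rate and asked whether that rate is efficiently attainable. Borda sorting followed by isotonic regression has error about $N^{3/2}$ [5, 6]. The $N^{7/6}$ algorithms [8, 9] work in sampling models that allow a pair to be observed several times, which Theorem 1 also allows.

The matrix underlying the problem is monotone up to unknown orders of its rows and columns. There is no polynomial gap when one of the two orders is known [8], or when the goal is a single level set [10]. The closest earlier hardness result is the planted clique reduction of [6]. It concerns adaptation to instances that are easier than the worst case, and does not exclude an efficient minimax estimator.

**Low-degree lower bounds.** Polynomials of logarithmic degree capture the best known algorithms for many planted problems, and their failure is standard evidence of hardness [15, 16]. The heuristic has counterexamples in other settings [17]. We use the cumulant method of Schramm and Wein [16] and its version for two planted distributions [18]. Conditioning inside cumulants is used for low-degree bounds in [19]. Hiding a direction by matching moments is familiar from [20]. Our way of doing so under monotonicity uses an argument of Erdős, Lovász and Spencer [21] and Prouhet's partition of the integers [22].

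## Preliminaries

Let $[N]=\{1,\dots,N\}$. A ranking $\sigma$ places item $a$ at position $\sigma(a)$, with position one the highest. Asymptotic notation refers to $N\to\infty$, and all implied constants are absolute.

**SST populations.** A *population* is a distribution over rankings. Its comparison matrix is $P_{ab}=\Pr(\sigma(a)<\sigma(b))$, with $P_{aa}=1/2$. The population is SST if some ranking $\sigma_0$ satisfies
$$\sigma_0(a)<\sigma_0(b)\ \Longrightarrow\ P_{au}\ge P_{bu}\quad\text{for all }u\in[N].$$
A Mallows population is SST with $\sigma_0$ its centroid, as one sees by exchanging two items adjacent in $\sigma_0$.

**Reports and losses.** Each pair $a<b$ is assigned to $r$ clients. Each client draws an independent ranking and reports $+1$ if it prefers $a$, and $-1$ otherwise. The server sees the vector $Y$ of all reports. The case $r=1$ is the model of [3].

The loss of a matrix estimate is $\|\hat P-P\|_F^2$. For a matrix $B$, let $B^\sigma$ be $B$ with its rows and columns sorted by $\sigma$. The loss of a ranking estimate is $\|P^{\hat\sigma}-P^{\sigma_0}\|_F^2$. For $r=1$, least squares over all SST matrices has expected matrix loss at most $N(\log N)^{O(1)}$ for every SST matrix $P$ [3, Theorem 1].

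An estimator has *degree* at most $D$ if each of its entries is a real polynomial of degree at most $D$ in $Y$. This includes polynomials in securely aggregated sums of reports. We write $Y^\alpha=\prod_{e\in\alpha}Y_e$ and take all polynomials to be multilinear.

**Cumulants.** We write $\kappa(\xi_1,\dots,\xi_d)$ for a joint cumulant and use three standard facts. Sums over $\pi$ range over set partitions.

* **(C1)** We have $E\prod_i\xi_i=\sum_\pi\prod_{B\in\pi}\kappa(\xi_i:i\in B)$. Conversely, a cumulant of order $d$ is a sum of at most $d^d$ terms of the form $\pm\prod_{B\in\pi}E\prod_{i\in B}\xi_i$.
* **(C2)** Cumulants are multilinear. They vanish if the arguments split into two nonempty independent families. In particular, for $d\ge2$ they are unchanged by adding constants to the arguments, and they vanish if an argument is constant.
* **(C3)** For any random variable $A$, the law of total cumulance [23] states that
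$$\kappa(\xi_1,\dots,\xi_d)=\sum_\pi\kappa\big(\kappa(\xi_i:i\in B\mid A):B\in\pi\big).$$

## Main Results: A Low-Degree Barrier for SST Populations

### Construction of the Hard Populations

Let $N$ be large, and set
$$K=\lfloor N^{1/16000}\rfloor,\qquad m=\lfloor N/(2K)\rfloor,\qquad n=Km,$$
$$h=\frac1{12K},\qquad \rho=K^{-1/2},\qquad p=\frac{K^{1.3}}{\sqrt n},\qquad \varepsilon=n^{-15/26}.$$
Then $n\ge K^{15600}$ and $p^2\le\varepsilon\le p\le h$. Moreover,
$$mp^2=K^{1.6},\qquad np^2=K^{2.6},\qquad n\varepsilon^2=n^{-2/13}.\tag{1}$$
The expected squared norm of the planted signal will be
$$\Lambda:=n^2\rho h^2p^2=\frac{nK^{0.1}}{144}=N^{1+1/160000+o(1)}.\tag{2}$$

Designate $n$ items as *rows* and $n$ others as *columns*. Every client ranks the remaining items last, in a fixed order. Split the rows into $K$ known blocks of size $m$, and do the same for the columns. Two rows, or two columns, beat each other with probability $1/2$. Row $i$ beats column $j$ with probability $(1+X_{ij})/2$, where $X$ is defined in Algorithm 1 below.

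The idea is as follows. A fraction $p$ of the items are *special*, and a fraction $\rho$ of the block pairs are *active*. In an active block pair, $X_{ij}$ is raised by $h$ when both $i$ and $j$ are special. The Borda score of a special row then moves by only about $K^{-0.2}$ standard deviations. Its score restricted to active blocks moves by about $K^{0.05}$ standard deviations. The problem is therefore easy once the active blocks are known.

Without further precautions, the active blocks are revealed by block averages, by covariances of partial Borda scores, and by similar statistics indexed by small trees. We cancel all of these exactly.

A *small tree* is a tree with between one and six edges, each joining a row vertex to a column vertex. It is *colored* if every vertex has a color in $[K]$; colors may repeat. A *kernel with $q$ types* is an array
$$W_{IJ}(z,z')\in[-\tfrac12,\tfrac12],\qquad I,J\in[K],\quad z,z'\in\mathbb Z_q.$$
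Give the vertices of a colored tree $T$ independent uniform types. An edge with endpoint colors $I,J$ and types $z,z'$ then has the random value $W_{IJ}(z,z')$. Let $\kappa(T,W)$ be the joint cumulant of these values.

**Lemma 1.** *There are an absolute constant $c_1>0$, an integer $q=O(K^{12})$ and a kernel $W^0$ with $q$ types that have the following property. Let $\delta_T$ be real numbers indexed by the isomorphism classes of colored small trees, with $|\delta_T|\le c_1K^{-84}$. Then some kernel $W$ with $q$ types satisfies $\kappa(T,W)=\kappa(T,W^0)+\delta_T$ for all $T$.*

A kernel need not be monotone. We restore monotonicity by adding a linear term in a latent *level*. The type of an item is a digit sum of its level, which prevents this linear term from interfering with the matching.

> **Algorithm 1: Generating a population from a pattern**
>
> **Input:** A pattern $A\in\{0,1\}^{K\times K}$ and a kernel $W^A$ with $q$ types. Put $\gamma=\varepsilon/(4q^7)$.
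>
> 1. For each row or column $u$, independently draw $s_u\sim\mathrm{Bernoulli}(p)$ and a uniform $y_u\in\{0,\dots,q^7-1\}$.
> 2. Let the level of $u$ be $x_u=q^7s_u+y_u$. Let its type $z_u$ be the sum modulo $q$ of the seven base-$q$ digits of $y_u$.
> 3. For row $i$ in block $I$ and column $j$ in block $J$, put
> $$X^0_{ij}=2h(I+J),\qquad S_{ij}=hA_{IJ}s_is_j,\qquad R_{ij}=\gamma\big(x_i+x_j+\tfrac12+W^A_{IJ}(z_i,z_j)\big).$$
>
> **Return** $X=X^0+S+R$.

Observe that $0\le R_{ij}\le\varepsilon$ and $0\le X_{ij}\le1/2$.

**Lemma 2.** *For every outcome of Algorithm 1, the resulting matrix $P$ is the comparison matrix of an SST population.*

For a report $e$ on the row–column pair $(i,j)$, write $X_e=X_{ij}$. A set $\alpha$ of such reports is a bipartite multigraph. Let $\kappa_A(\alpha)$ be the joint cumulant of $(X_e)_{e\in\alpha}$ for a fixed pattern $A$. Different items have independent latent variables, so $\kappa_A(\alpha)=0$ unless $\alpha$ is connected.

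**Lemma 3.** *The kernels $W^A$ can be chosen so that $\kappa_A(T)=\kappa_0(T)$ for every pattern $A$ and every small tree $T$ of reports.*

Fix such kernels. Let $\mu_0$ be the prior on populations given by $A=0$. Let $\mu_1$ be the prior in which the entries of $A$ are independent $\mathrm{Bernoulli}(\rho)$ variables. The subscripts in $E_0$, $E_1$ and $\mathrm{Var}_0$ indicate the prior.

### Lower Bounds for Estimation and Ranking

The next lemma is a form of the argument in [16, 18].

**Lemma 4.** *Let $X$ be a random matrix with entries in $[0,1/2]$. Given $X$, let $Y_e\in\{\pm1\}$ be independent with means $X_e$. Let $H$ be a real function on sets of reports, and put*
$$F(\beta)=\sum_{\alpha\subseteq\beta}H(\alpha)\,EX^{\beta\setminus\alpha}.$$
*Then every polynomial $f=\sum_\beta f_\beta Y^\beta$ of degree at most $D$ satisfies*
$$\Big(\sum_\beta f_\beta F(\beta)-H(\emptyset)Ef\Big)^2\le \mathrm{Var}(f)\sum_{1\le|\alpha|\le D}4^{|\alpha|}H(\alpha)^2.$$

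We apply it to two functions. Fix a row–column pair and let $S_*$ be the corresponding entry of $S$. With $A$ distributed as under $\mu_1$, define
$$H_{\rm est}(\alpha)=\kappa\big(S_*,(X_e)_{e\in\alpha}\big),\qquad H_{\rm test}(\alpha)=E_A\sum_{\pi}\prod_{B\in\pi}\big(\kappa_A(B)-\kappa_0(B)\big).$$
Here $\pi$ ranges over the partitions of $\alpha$, and $H_{\rm test}(\emptyset)=1$.

**Lemma 5.** *There is an absolute constant $C$ such that, for all large $N$ and all $d,r\ge1$,*
$$\sum_{|\alpha|=d}H_{\rm est}(\alpha)^2\le(\rho hp^2)^2\big(r(2d)^CK^{-1/35}\big)^d.$$
*If $r=1$, then also*
$$\sum_{|\alpha|=d}H_{\rm test}(\alpha)^2\le\big((2d)^CK^{-1/35}\big)^d.$$

The following theorems hold for one absolute constant $c>0$ and all sufficiently large $N$.

**Theorem 1.** *Let $r\le N^c$. Every estimator $\hat P$ of degree at most $N^c$ satisfies*
$$E_1\|\hat P(Y)-P\|_F^2\ge N^{1+c}.$$

The estimator may depend on the prior and on the blocks. Under the same prior, least squares has error $N(\log N)^{O(1)}$ already for $r=1$.

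**Theorem 2.** *Let $r=1$. Every polynomial $f$ of degree at most $N^c$ satisfies*
$$|E_1f(Y)-E_0f(Y)|\le N^{-c}\sqrt{\mathrm{Var}_0f(Y)}.$$

**Theorem 3.** *Let $r=1$. Suppose that an algorithm outputs a matrix, or a ranking, with expected loss at most $N^{1+c}$ on every SST population. Then one call to it and $O(N^2)$ further arithmetic operations distinguish $\mu_1$ from $\mu_0$ with error probability $o(1)$.*

Theorem 3 places no restriction on the algorithm. An efficient minimax aggregator would thus give an efficient test for a problem on which all polynomials of degree $N^c$ fail.

## References

[1] J. Sima, V. Rana, O. Milenkovic. Federated aggregation of Mallows rankings: A comparative analysis of Borda and Lehmer coding. arXiv:2409.00848, 2024.

[2] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 1957.

[3] N. B. Shah, S. Balakrishnan, A. Guntuboyina, M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inf. Theory*, 2017.

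[4] Sourav Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[5] Sabyasachi Chatterjee, S. Mukherjee. Estimation in tournaments and graphs under monotonicity constraints. *IEEE Trans. Inf. Theory*, 2019.

[6] N. B. Shah, S. Balakrishnan, M. J. Wainwright. Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inf. Theory*, 2019.

[7] C. Mao, A. Pananjady, M. J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020.

[8] A. Liu, A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[9] E. Pilliat, A. Carpentier, N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*, 2024.

[10] M. Graf, A. Carpentier, N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. Preprint, 2024.

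[11] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[12] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.

[13] A. Liu, A. Moitra. Efficiently learning mixtures of Mallows models. *FOCS*, 2018.

[14] C. Mao, Y. Wu. Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. *Ann. Statist.*, 2022.

[15] S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[16] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[17] R.-D. Buhai, J.-T. Hsieh, A. Jain, P. K. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

[18] C. Rush, F. Skerman, A. S. Wein, D. Yang. Is it easier to count communities than find them? *ITCS*, 2023.

[19] B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. Preprint, 2025.

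[20] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[21] P. Erdős, L. Lovász, J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.

[22] E. M. Wright. Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *Amer. Math. Monthly*, 1959.

[23] D. R. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.*, 1969.

# Supplement

## Additional Proofs

For a set of edges $\beta$, let $|\beta|$ be its size and $v(\beta)$ the number of vertices it meets.

### Proof of Lemma 1

Let $t(T,W)$ be the expected product of the edge values of $T$. We first prescribe these moments and then pass to cumulants.

*Six colors.* Suppose that there are six colors on each side. For a real array $w$ with six types, let $\hom(T,w)$ be the sum, over all assignments of types to the vertices, of the product of the edge values.

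These polynomials in $w$ are linearly independent. To see this, give distinct types to the vertices on each side of $T$, which is possible because each side has at most six vertices. The resulting monomial describes a copy of $T$ whose vertices are (color, type) pairs. If this monomial occurs in $\hom(T',w)$, then $T'$ maps onto that copy and has the same number of edges. Both graphs are trees, so they have the same number of vertices, and the map is an isomorphism.

Let $\nu$ be the number of colored small trees on these colors. By linear independence, there are arrays $w_1,\dots,w_\nu$ for which the matrix $(\hom(T,w_a))_{T,a}$ is invertible. Let $w(\lambda)$ be the array on $6\nu$ types that is block diagonal in the types, with blocks $\lambda_aw_a$. Since $T$ is connected,
$$t(T,w(\lambda))=(6\nu)^{-v(T)}\sum_a\lambda_a^{|T|}\hom(T,w_a).$$
Choose $\lambda_1=\dots=\lambda_\nu>0$ so small that all entries have absolute value below $1/2$. At this point the Jacobian is the invertible matrix above, with its rows multiplied by positive numbers. By the inverse function theorem, there are a base kernel and an absolute constant $c_0>0$ such that every change of at most $c_0$ in each of its moments is realized by a kernel.

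*Arbitrary $K$.* A *palette* consists of six row colors and six column colors. There are $G=\binom K6^2\le K^{12}$ palettes. Give each palette $\mathcal C$ its own $6\nu$ types and its own six-color kernel $w^{\mathcal C}$, so that $q=6\nu G$. Define $W$ to equal $w^{\mathcal C}$ when both types and both colors belong to $\mathcal C$, and to be zero otherwise. Connectedness gives
$$t(T,W)=G^{-v(T)}\sum_{\mathcal C\text{ containing the colors of }T}t(T,w^{\mathcal C}).$$

Let $W^0$ use the base kernel in every palette. Assign each colored tree to one palette containing its colors. In each palette, change the moments of the assigned trees and keep all the others fixed. Since $v(T)\le7$, this realizes any simultaneous changes of size at most $c_0K^{-84}$.

*Cumulants.* By (C1) and (C2), $t(T,W)$ is the sum, over partitions of the edges of $T$ into subtrees, of the products of their cumulants. Substitute the desired cumulants into this formula. The resulting target moments differ from $t(T,W^0)$ by $O(\max_{T'}|\delta_{T'}|)$, so they are attainable if $c_1$ is small enough. By induction on $|T|$, a kernel with these moments has the desired cumulants. ∎

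### Proof of Lemma 2

*Monotonicity.* Order the rows lexicographically by (block, level). Passing to a higher block increases $X^0$ by at least $2h$, while $S+R$ stays in $[0,2h]$. Within a block, passing to a higher level does not decrease $s_i$. It increases $x_i$ by at least one and changes the kernel value by at most one. Rows with the same block and level are identical. Hence $X$ is nondecreasing in this order, and the same holds for columns.

Let $\sigma_0$ list the rows in decreasing order, then the columns in increasing order, and then the remaining items. For two rows or two columns, the SST inequality follows from monotonicity. For a row and a column, it follows from $X\ge0$. For the remaining items it is immediate.

*Realization by rankings.* Let $U$ be a set of rows and $V$ a set of columns. Form a list consisting of $U$ in random order followed by $V$ in random order. Using a fair coin, put this list before or after a random ordering of all other rows and columns. Every item of $U$ then beats every item of $V$, and all other comparisons among rows and columns are fair. This population realizes $X=\mathbf 1_{U\times V}$. A uniform order realizes $X=0$.

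It therefore suffices to write $X$ as a nonnegative combination of rectangle indicators with total weight at most one.

* The matrix $X^0$ needs weight $4hK$, using the rectangles $\{I\ge a\}$ and $\{J\ge a\}$ for $a\in[K]$.
* The matrix $S$ needs weight $hK$, using one rectangle per row block.
* The matrix $R$ is constant on each of at most $(2Kq^7)^2$ rectangles. It needs weight $O(\varepsilon K^{170})=o(1)$.

The total is at most $5/12+o(1)$. ∎

### Proof of Lemma 3

For $e=(i,j)$, write $X_e=U_e+V_e$, where $V_e=\gamma W^A_{IJ}(z_i,z_j)$. The variable $U_e$ is a function of $s_i,s_j$ plus a linear function of $y_i,y_j$.

Any six of the seven digits of $y_u$ are jointly independent of $z_u$. Expanding powers of $y_u$ in its digits therefore gives Prouhet's identity
$$E[y_u^a\,g(z_u)]=E[y_u^a]\,E[g(z_u)]\qquad(0\le a\le6)$$
for every function $g$. Different items are independent, and $s_u$ is independent of $y_u$. Thus all mixed moments of the families $(U_e)$ and $(V_e)$ of order at most six are the same as if the families were independent. For a small tree $T$, colored by blocks, it follows that
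$$\kappa_A(T)=u_A(T)+\gamma^{|T|}\kappa(T,W^A),\tag{3}$$
where $u_A(T)=\kappa(U_e:e\in T)$. The number $u_A(T)$ depends only on $A$ and the colored isomorphism class of $T$, and not on the kernel.

By multilinearity, $u_A(T)-u_0(T)$ is a sum over nonempty $\beta\subseteq T$. The term for $\beta$ is a cumulant with arguments $S_e$ for $e\in\beta$ and $\gamma(x_i+x_j)\in[0,\varepsilon]$ for the other edges. Constants can be dropped by (C2). By (C1), this term is $O(p^{v(\beta)}\varepsilon^{|T|-|\beta|})$. Since $\beta$ is a nonempty forest, $v(\beta)\ge|\beta|+1$. Together with $\varepsilon\le p$, this gives
$$|u_A(T)-u_0(T)|=O(p^{|T|+1}).$$

Put $\delta_T=-\gamma^{-|T|}(u_A(T)-u_0(T))$. We have $1\le p/\gamma=O(K^{85.3}n^{1/13})$, so
$$|\delta_T|=O\big(p(p/\gamma)^6\big)=O\big(K^{513.1}n^{-1/26}\big)=o(K^{-84}),$$
because $n^{1/26}\ge K^{600}$. Let $W^A$ be the kernel that Lemma 1 provides for these $\delta_T$, taking $W^0$ when $A=0$. Then (3) does not depend on $A$. ∎

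### Proof of Lemma 4

Let $\xi_e$ be independent uniform signs, independent of $X$. We may generate $Y_e$, given $(X,\xi)$, as independent signs with means $X_e+\xi_e/2\in[-1,1]$. This gives the correct joint law of $(X,Y)$.

The function $g(\xi)=E[f(Y)\mid\xi]$ has Fourier coefficients
$$g_\alpha=2^{-|\alpha|}\sum_{\beta\supseteq\alpha}f_\beta\,EX^{\beta\setminus\alpha}.$$
Consequently,
$$\sum_\beta f_\beta F(\beta)=\sum_{|\alpha|\le D}2^{|\alpha|}H(\alpha)g_\alpha.$$
We have $g_\emptyset=Ef$ and $\sum_{\alpha\ne\emptyset}g_\alpha^2=\mathrm{Var}(g)\le\mathrm{Var}(f)$. The claim follows from the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 5

We treat both functions together and write $H$ for either. For $H_{\rm est}$, add to $\alpha$ a *root edge* representing $S_*$, and put $\omega=(\rho hp^2)^2$. For $H_{\rm test}$ there is no root, and $\omega=1$. Since $d\ge1$, subtracting $X^0$ changes neither function. We therefore replace $X$ by $S+R$.

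A *shape* is a bipartite multigraph without isolated vertices, with edges labeled $1,\dots,d$ in addition to the root edge if there is one. There are at most $(d+1)^{2d}$ shapes. The value $H(\alpha)$ depends only on the shape and on the coloring of its vertices by blocks. The endpoints of the root are fixed. If there are $v'$ other vertices, a colored shape corresponds to at most $r^dm^{v'}$ sets $\alpha$. It thus suffices to prove, for each shape, that
$$m^{v'}\sum_{\text{colorings}}H^2\le(2d)^{O(d)}\,\omega\,K^{-d/35}.\tag{4}$$
For $H_{\rm test}$ we need only simple graphs, since $r=1$.

**Step 1: Shapes with a small tree component vanish.** By (C3), $H_{\rm est}$ is a sum over partitions $\pi$ of the edges, including the root. Each summand is an outer cumulant, over $A$, of the conditional cumulants of the parts. Only partitions into connected parts contribute. The same restriction holds in the definition of $H_{\rm test}$.

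Suppose that a component not containing the root is a small tree. Every contributing partition then has a part $B$ that is a small tree inside this component. By Lemma 3, $\kappa_A(B)$ is constant in $A$. For $H_{\rm test}$ this gives a zero factor. For $H_{\rm est}$ it gives a constant argument in an outer cumulant of order at least two. In both cases $H=0$, so we assume from now on that there is no such component.

**Step 2: Expansion into moments.** Call a component a *digon* if it consists of two parallel edges, neither of which is the root. Digons occur only for $H_{\rm est}$. A single edge is a small tree, so each digon is a whole part of every contributing partition.

The conditional cumulant of a digon in the block pair $b$ is
$$\mathrm{Var}(S_e+R_e\mid A)=h^2p^2(1-p^2)A_b+\psi_b(A),\tag{5}$$
where $|\psi_b(A)|\le2hp^2\varepsilon+\varepsilon^2\le2\varepsilon^2$. By (C2), we may replace $A_b$ by $A_b-\rho$ in the first term.

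Now expand by multilinearity. For each digon, choose one of the two terms of (5). If the first is chosen, call the digon and both of its edges *signal*. For every other non-root edge, choose $S_e$ or $R_e$, and call the edge signal if $S_e$ is chosen. The root is always signal. All remaining edges are *residual*. In $H_{\rm test}$, a factor $-\kappa_0(B)$ is an additional choice in which all edges of $B$ are residual.

For a set $\Gamma$ of block pairs, write $A_\Gamma=\prod_{b\in\Gamma}A_b$. A conditional moment with signal edges $\beta'$ and $g'$ residual edges equals
$$h^{|\beta'|}p^{v(\beta')}\varepsilon^{g'}A_{\Gamma'}\,\varphi(A),$$
where $\Gamma'$ is the set of block pairs of $\beta'$ and $|\varphi|\le1$. Apply (C1) to all remaining inner and outer cumulants. This writes $H$ as a sum of $(2d)^{O(d)}$ terms, indexed independently of the coloring, each of the form
$$h^{|\beta|}p^{v(\beta)}\varepsilon^{g}\prod_aE\Big[A_{\Gamma_a}\varphi_a(A)\prod_{\Delta\in\mathcal D_a}(A_{b(\Delta)}-\rho)\Big].\tag{6}$$
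The notation is as follows.

* $\beta$ is the set of signal edges, and $g$ is the number of residual edges.
* The sets $\mathcal D_a$ partition the signal digons, and $b(\Delta)$ is the block pair of $\Delta$.
* The union $\Gamma$ of the sets $\Gamma_a$ consists of the block pairs of the signal edges outside digons.
* Each $\varphi_a$ satisfies $|\varphi_a|\le1$ and does not depend on the colors of the signal digons.

Signs and extra powers of $p$ have been absorbed into the $\varphi_a$. By Cauchy–Schwarz, it suffices to prove (4) with $H$ replaced by one term (6).

**Step 3: Summing over the signal digons.** Fix the colors of all other vertices. Let $A'$ be an independent copy of $A$, and put
$$Z=\sum_b(A_b-\rho)(A'_b-\rho).$$
For $\Phi(A)=A_{\Gamma_a}\varphi_a(A)$ and $j=|\mathcal D_a|$,
$$\sum_{b_1,\dots,b_j}\Big(E\Big[\Phi(A)\prod_{l=1}^j(A_{b_l}-\rho)\Big]\Big)^2=E[\Phi(A)\Phi(A')Z^j]\le\rho^{2|\Gamma_a|}\,E\big[|Z|^j\;\big|\;A_{\Gamma_a}=A'_{\Gamma_a}=1\big].$$
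The summands of $Z$ indexed by $\Gamma_a$ contribute at most $d+1$. The others are independent, centered and bounded by one, with total variance at most $K^2\rho^2=K$. By Bernstein's inequality, the last conditional expectation is at most $(O(d\sqrt K))^j$.

We also have $\prod_a\rho^{2|\Gamma_a|}\le\rho^{2|\Gamma|}$. Hence the sum over the colors of the signal digons leaves the factor $\rho^{2|\Gamma|}$. Including its two factors of $m$, each signal digon contributes to the left side of (4) at most
$$m^2h^4p^4\cdot O(d\sqrt K)=O(d)\,K^{-0.3}.\tag{7}$$

**Step 4: Summing over the other vertices.** Choose a spanning forest of the signal edges outside digons, containing the root edge if there is one. Color each tree one vertex at a time, starting from the root edge or from an arbitrary first vertex.

When a later vertex is colored, the block pair of the edge to its parent may have occurred before. This happens for at most $d+1$ colors. Otherwise the pair is new and supplies a factor $\rho^2$ from $\rho^{2|\Gamma|}$. The weighted number of colors for this vertex is therefore at most $d+1+K\rho^2=d+2$.

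Using (1), the remaining contribution to (4) is at most the product of the following factors.

| Object | Factor |
|---|---|
| Root edge with its endpoints | $\rho^2h^2p^4=\omega$ |
| Other forest edge with its new vertex | $(d+2)mp^2h^2\le(d+2)K^{-0.4}$ |
| Signal edge outside the forest | $h^2\le K^{-2}$ |
| First vertex of a signal tree without the root | $Kmp^2=K^{2.6}$ |
| Vertex meeting no signal edge | $Km=n$ |
| Residual edge | $\varepsilon^2$ |

Absorb the factors $d+2$ and $O(d)$ into $(2d)^{O(d)}$. We show that, apart from $\omega$, each component contributes at most $K^{-1/35}$ per non-root edge. For signal digons this follows from (7).

Consider any other component. Let it have $f$ non-root forest edges, $x$ signal edges outside the forest, and $g$ residual edges. Call its signal trees, and its vertices meeting no signal edge, *pieces*. Since the component is connected, it has at most $g+1$ pieces. The first vertex of a piece without the root contributes at most $n$.

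Set aside one piece: the root tree if it is present, otherwise a signal tree if there is one, and otherwise any vertex. Pair each of the other pieces with a distinct residual edge. Every residual edge, together with the first vertex of its paired piece if it has one, then contributes at most
$$n\varepsilon^2=n^{-2/13}\le K^{-3}.$$
There are three cases.

*The component contains the root.* It contributes at most $\omega K^{-0.4f-2x-3g}$, which suffices.

*It has a signal edge but no root.* It contributes at most $K^{2.6-0.4f-2x-3g}$. This is at most $K^{-(f+x+g)/35}$ precisely when
$$13f+69x+104g\ge91.$$
The inequality holds if $g\ge1$ or $x\ge2$. If $g=0$ and $x=1$, then $f\ge2$ because the component is not a digon, and the left side is at least $95$. If $g=x=0$, the component is a tree, and $f\ge7$ by Step 1.

*It has no signal edge.* If it contains a cycle, including a pair of parallel edges, it has at most $g$ vertices. It then contributes at most $(n\varepsilon^2)^g\le K^{-3g}$. Otherwise it is a tree, $g\ge7$ by Step 1, and it contributes at most
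$$n^{1-2g/13}\le n^{-g/91}\le K^{-g}.$$

Multiplying over the components proves (4). ∎

### Proof of Theorem 1

Choose $0<c\le10^{-6}$ so small that, for large $N$,
$$4N^c(2N^c)^CK^{-1/35}\le N^{-3c}.\tag{8}$$
Reports on pairs other than row–column pairs are constants or fair signs independent of everything else. Averaging over them does not increase the degree, variance or squared error of a polynomial, and preserves its mean. We may therefore ignore them here and in the next proof.

By (C1),
$$E_1[S_*X^\beta]=\sum_{\alpha\subseteq\beta}H_{\rm est}(\alpha)\,E_1X^{\beta\setminus\alpha}.$$
Lemmas 4 and 5, together with (8), now give
$$\mathrm{Cov}(S_*,f)^2\le(\rho hp^2)^2\,\mathrm{Var}(f)$$
for every $f$ of degree at most $N^c$. Hence
$$E_1(f-S_*)^2\ge\mathrm{Var}(f-S_*)\ge\mathrm{Var}(S_*)-(\rho hp^2)^2=(1-o(1))\rho h^2p^2.$$

Apply this to each entry of the $n\times n$ matrix $\hat S_{ij}=2\hat P_{ij}-1-X^0_{ij}$. Summing gives $E_1\|\hat S-S\|_F^2\ge(1-o(1))\Lambda$. Since $\|R\|_F^2\le n^2\varepsilon^2=o(N)$, the triangle inequality yields
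$$E_1\|\hat P-P\|_F^2\ge\tfrac14E_1\|\hat S-S-R\|_F^2\ge(\tfrac14-o(1))\Lambda.$$
By (2), this exceeds $N^{1+c}$ for large $N$. ∎

### Proof of Theorem 2

In the moment formula (C1) for a fixed $A$, write $\kappa_A=\kappa_0+(\kappa_A-\kappa_0)$ and expand. Group the terms by the union $\alpha$ of the parts that use the difference, and average over $A$. This gives
$$E_1X^\beta=\sum_{\alpha\subseteq\beta}H_{\rm test}(\alpha)\,E_0X^{\beta\setminus\alpha}.$$
Apply Lemma 4 under $\mu_0$. By Lemma 5 and (8),
$$(E_1f-E_0f)^2\le\mathrm{Var}_0(f)\sum_{d\ge1}N^{-3cd}\le N^{-2c}\,\mathrm{Var}_0(f).\qquad∎$$

### Proof of Theorem 3

By Lemma 2, the assumed guarantee applies under both priors. By Markov's inequality and (2), the loss is $o(\Lambda)$ with probability $1-o(1)$.

By Chernoff bounds, with probability $1-o(1)$ every block has $(1+o(1))pm$ special items. Under $\mu_1$, the pattern also has $(1+o(1))\rho K^2$ ones with probability $1-o(1)$. We work on these events. Let $P^0$ be the known comparison matrix corresponding to $X=X^0$.

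*Matrix estimates.* We have $\|P-P^0\|_F^2=\frac12\|S+R\|_F^2$. This is $o(N)$ under $\mu_0$ and at least $(\frac12-o(1))\Lambda$ under $\mu_1$. The test declares $\mu_1$ if $\|\hat P-P^0\|_F^2\ge\Lambda/10$.

*Ranking estimates.* The sorted matrix $P^{\sigma_0}$ is the same for every valid $\sigma_0$, so we use the ranking from the proof of Lemma 2. It sorts by blocks first. Hence each block occupies a known interval of positions, and $P^*=(P^0)^{\sigma_0}$ is a known deterministic matrix.

For each block pair $(I,J)$, define its *corner* as the product of the first $\lfloor pm/2\rfloor$ positions of row block $I$ and the last $\lfloor pm/2\rfloor$ positions of column block $J$. Let $\Pi$ be the orthogonal projection onto matrices that are constant on each corner and zero elsewhere. Its rank is $K^2$.

Under $\sigma_0$, all corner positions are held by special items. Therefore $\|\Pi(P^{\sigma_0}-P^*)\|_F^2$ is at least $(\frac1{16}-o(1))\Lambda$ under $\mu_1$, and is $o(N)$ under $\mu_0$.

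Let $\bar Y$ be the $0/1$ matrix of reported outcomes, with diagonal $1/2$, so that $E[\bar Y\mid P]=P$. For a fixed ranking $\sigma$ and a fixed matrix $B$ of unit Frobenius norm, Hoeffding's inequality shows that $\langle B,(\bar Y-P)^\sigma\rangle$ is sub-Gaussian with parameter $O(1)$. The unit sphere in the range of $\Pi$ has a $1/2$-net of size at most $5^{K^2}$. A union bound over this net and all $N!$ rankings gives, with probability $1-o(1)$,
$$\max_\sigma\|\Pi(\bar Y-P)^\sigma\|_F^2=O(K^2+N\log N)=o(\Lambda).$$
Together with $\|P^{\hat\sigma}-P^{\sigma_0}\|_F^2=o(\Lambda)$, this implies
$$\|\Pi(\bar Y^{\hat\sigma}-P^*)\|_F=\|\Pi(P^{\sigma_0}-P^*)\|_F+o(\sqrt\Lambda).$$
The test declares $\mu_1$ if $\|\Pi(\bar Y^{\hat\sigma}-P^*)\|_F^2\ge\Lambda/100$.

Both tests use $O(N^2)$ operations and err with probability $o(1)$. ∎
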